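\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[compress]{cite}

\allowdisplaybreaks

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\radius}{rad}
\DeclareMathOperator{\trace}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{Short Proofs of Safety for Learned Filters on Unknown Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Short, self-contained proofs are given for the safety guarantees of Farokhi, Leong, Zamani, and Shames for unknown linear systems with Gaussian noise. The main guarantee follows by integrating the exponentiated least-squares cost over all models and applying Markov's inequality. Its extension to a learned noise covariance rests on one further trace inequality, which replaces the tail integrations and the matrix Chebyshev inequality of the original analysis. Persistence of excitation and the restriction to at least two states turn out to be unnecessary. The printed margins need corrections, which are stated and supported by counterexamples.
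\end{abstract}

\section{Introduction}
A controller that learns while it operates must keep the state in a \textit{safety set} before it knows the dynamics. One way to do so is to predict the next state with the current model and to accept an input only if the prediction clears every constraint by some margin. Safety then depends on whether the margin exceeds the prediction error. This is delicate to verify, because the data behind the model are generated in closed loop. This paper is about verifying it with as little machinery as possible.

We consider the two filters of Farokhi, Leong, Zamani, and Shames~\cite{source}. Their main result, \cite[Theorem~1]{source}, uses a known bound on the noise covariance. Its proof splits the model into rows, imports the confidence ellipsoid of~\cite{abbasi} for each row, reassembles the rows by a union bound and norm inequalities, and solves a robust optimization problem. Here, the whole argument consists of one inequality for the least-squares cost, one Gaussian integral, and Markov's inequality (Appendices~\ref{app:model} and~\ref{app:main}). It also shows that a factor $n$ in the margin can be lowered to $\sqrt n$.

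Their second result, \cite[Theorem~2]{source}, learns the covariance from residuals. Its proof shows that the residual covariance is close to the true one, using persistence of excitation, second and fourth moments of the model error, and the matrix Chebyshev inequality as in~\cite{environments}. We observe that closeness is not needed. Overestimating the covariance is harmless, so the term that is quadratic in the model error can be discarded, and all three ingredients can be dispensed with.

Safety filters for learning-based control were studied earlier in~\cite{wabersich}, and the case of a known model with unknown noise in~\cite{environments}. The closest work on the estimation step comes from sequential analysis. Integrating an exponential inequality over a parameter is the method of mixtures~\cite{robbins,pena}. In~\cite{abbasi}, it is combined with a stopping time to bound a self-normalized martingale, after which the estimator is split into noise and bias. A version for vector outputs, with the same $\sqrt n$ saving, is proved in~\cite{chowdhury} through martingales in $\ell_2$. The shortest derivation we know is that of Kirschner et al.~\cite{kirschner}, who obtain an ellipsoid for scalar outputs from Ville's inequality and the ratio of a Gaussian prior to its posterior; see also~\cite{flynn}. Our integral is their mixture written for matrices, and we claim no new concentration principle. The simplification lies in applying it directly to the cost of the whole model at a single time. This needs no maximal inequality, posterior, formula for the estimator, or row-by-row argument, and it covers unknown, correlated, and singular covariances at once.

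For the covariance step, expanding a Gram matrix into signal, noise, and cross terms is standard in system identification~\cite{sarkar,tsiamis}. The expected trace that we bound is familiar from regression with independent samples~\cite{mourtada}. However, we have not seen Proposition~\ref{prop:cov}, or its use to remove the excitation assumption, elsewhere.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:prelim} states the two estimates that we need. The filters are treated in Sections~\ref{sec:filter} and~\ref{sec:cov}, followed by conclusions in Section~\ref{sec:conc}. Proofs and counterexamples are in the appendices.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_{\min}$ for the least singular value, and $\preceq$ for the semi-definite order. Row $i$ of $H$ is $H_i$, the standard unit vectors are $e_i$, and $\radius(\mathcal A):=\sup_{a\in\mathcal A}\|a\|$. Vectors are compared entry by entry.

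\section{Problem Formulation}\label{sec:problem}
The state $x[k]\in\mathbb R^n$ and input $u[k]\in\mathbb R^m$ obey
\begin{align*}
x[k+1]=\Theta z[k]+w[k],\qquad
z[k]:=\begin{bmatrix}x[k]\\u[k]\end{bmatrix},
\end{align*}
with unknown $\Theta=[A\;\;B]$. Let $(\mathcal F_k)$ be the filtration of available information, so that $z[k]$ is $\mathcal F_k$-measurable. The noise $w[k]\sim\mathcal N(0,W)$ is independent of $\mathcal F_k$, with unknown $W\succeq0$. Inputs always lie in a polytope $\mathcal U$, and the safety sets are $\mathcal X_k:=\{x\,|\,H[k]x\le h[k]\}$. The prior knowledge is that of~\cite{source}.

\begin{assumption}
Positive constants $r,s,d$ are known for which $W\preceq rI$, $\|\Theta\|_F\le s$, and $\radius(\mathcal X_k)+\radius(\mathcal U)\le d$ for all $k$.
\end{assumption}

In particular, $\|z[k]\|\le d$ whenever $x[k]\in\mathcal X_k$. Given a model $[\hat A\;\;\hat B]$, a vector of margins $\mu$, a nominal input $\bar u[k]$, and a metric $\mathbf d$, the filter applies
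\begin{subequations}\label{eqn:filter}
\begin{align}
u[k]\in&\argmin_{u\in\mathcal U}\ \mathbf d(u,\bar u[k]),\\
&\ \mathrm{s.t.}\ \ H[k\!+\!1](\hat Ax[k]+\hat Bu)\le h[k\!+\!1]-\mu,
\label{eqn:tight}
\end{align}
\end{subequations}
if this problem is feasible, and any input in $\mathcal U$ otherwise.

\begin{problem}
For a fixed time $k$ and $\delta\in(0,1)$, show that the margins of~\cite{source} keep the probability of accepting an input that leads to $x[k+1]\notin\mathcal X_{k+1}$ at most $\delta$.
\end{problem}

\section{Preliminary Results}\label{sec:prelim}
For $\lambda>0$, the learned model $\hat\Theta[k]$ minimizes
\begin{align*}
J(X):=\sum_{t=0}^{k-1}\|x[t+1]-Xz[t]\|^2+\lambda\|X\|_F^2
\end{align*}
over $X\in\mathbb R^{n\times(n+m)}$. Set $V[k]:=\lambda I+\sum_{t=0}^{k-1}z[t]z[t]^\top$ and
\begin{align}
\beta_k(\delta)&:=\sqrt{2r\log\frac{\det(V[k])^{1/2}}{\lambda^{(n+m)/2}\delta}}+\sqrt\lambda\,s,
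\label{eqn:beta}\\
\rho_k(\delta)&:=\frac{d\sqrt n\,\beta_k(\delta)}{\sqrt{\sigma_{\min}(V[k])}}.\nonumber
\end{align}

\begin{remark}\label{rem:beta}
The radius in~\cite{source} is printed with $r$ outside the square root and with $\lambda^{n/2}$. Since $r$ bounds a variance and $V[k]$ has order $n+m$, the result of~\cite{abbasi} quoted there gives~\eqref{eqn:beta}. If $r,\lambda\ge1$, the printed radius is at least~\eqref{eqn:beta}, so our results hold for it too. For small $\lambda$ it can be undefined, and for small $r$ it makes the safety guarantee false; see Appendix~\ref{app:counter}.
\end{remark}

\begin{proposition}\label{prop:model}
For all $k\ge0$ and $\delta\in(0,1)$,
\begin{align*}
\mathbb P\{d\,\|\Theta-\hat\Theta[k]\|_F\le\rho_k(\delta)\}\ge1-\delta.
\end{align*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:model}.
\end{proof}

The next estimate is needed only when the covariance is learned. It says that a covariance formed from shifted noise samples is, on average, large enough for the next sample.

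\begin{proposition}\label{prop:cov}
Let $N:=k-k_0-1\ge1$, and let $a,\rho>0$ be $\mathcal F_{k_0}$-measurable. For $k_0<t<k$, let $v[t]\in\mathbb R^n$ be $\mathcal F_t$-measurable with $\|v[t]\|\le\rho$. Then
\begin{align*}
\Omega:=aI+\frac1N\sum_{t=k_0+1}^{k-1}(w[t]+v[t])(w[t]+v[t])^\top
\end{align*}
satisfies
\begin{align*}
\mathbb E\{w[k]^\top\Omega^{-1}w[k]\,|\,\mathcal F_{k_0}\}
\le n+\frac{r(n+1)(rn+2\rho^2)}{4Na^2}.
\end{align*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cov}.
\end{proof}

\section{Safety of the Data-Driven Filter}\label{sec:filter}
The first filter is~\eqref{eqn:filter} with the model $\hat\Theta[k]$ and
\begin{align}\label{eqn:margin1}
\mu_i=\left(\frac{dn\,\beta_k(\delta/(2n))}{\sqrt{\sigma_{\min}(V[k])}}+\sqrt{\frac{2rn}{\delta}}\right)\|H_i[k+1]^\top\|.
\end{align}
Theorem~1 of~\cite{source} assumes feasibility and, through \cite[Proposition~1]{source}, that $x[k]\in\mathcal X_k$. Both conditions are random, so we record them as an event.

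\begin{theorem}\label{tho:main}
Let $\mathcal G$ be the event that $x[k]\in\mathcal X_k$ and the first filter is feasible at time $k$. Then
\begin{align*}
\mathbb P\{\mathcal G\text{ and }x[k+1]\notin\mathcal X_{k+1}\}\le\delta.
\end{align*}
In particular, $\mathbb P\{x[k+1]\in\mathcal X_{k+1}\}\ge1-\delta$ if $\mathcal G$ holds almost surely.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The proof allows the first term in the parentheses of~\eqref{eqn:margin1} to be lowered to $\rho_k(\delta/2)$. It also covers the two variants in~\cite[Section~IV]{source}. The objective is never used, so any predictive controller that enforces~\eqref{eqn:tight} has the same guarantee. Moreover, $d$ serves only to bound $\|z[k]\|$. If it is replaced by $(\|x[k]\|^2+\radius(\mathcal U)^2)^{1/2}$, the condition $x[k]\in\mathcal X_k$ can be dropped.
\end{remark}

\section{Safety with Learned Noise Covariance}\label{sec:cov}
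The second filter freezes the model at a time $k_0\ge0$ and uses the next $N=k-k_0-1\ge1$ residuals $\hat w[t]:=x[t+1]-\hat\Theta[k_0]z[t]$ to form
\begin{align*}
\widehat W&:=\frac1N\sum_{t=k_0+1}^{k-1}\hat w[t]\hat w[t]^\top,\qquad
\Sigma:=\widehat W+\varepsilon I,\\
\varepsilon&:=\sqrt{\frac3\delta\left(2L_4^2+\frac{8rL_2+2r^2n(n+1)}{k-k_0}\right)}.
\end{align*}
In~\cite{source}, $L_2$ and $L_4$ are moment bounds computed from the constants of persistent excitation. Here they may be \textit{any} non-negative numbers, including zero. The filter is~\eqref{eqn:filter} with the model $\hat\Theta[k_0]$ and
\begin{align}
\mu_i={}&\frac{dn\,\beta_{k_0}(\delta/(3n))}{\sqrt{\sigma_{\min}(V[k_0])}}\|H_i[k+1]^\top\|\nonumber\\
&+\sqrt{\frac{3n}{\delta}}\,\|\Sigma^{1/2}H_i[k+1]^\top\|.\label{eqn:margin2}
\end{align}

\begin{remark}\label{rem:index}
Formula~\eqref{eqn:margin2} makes two further corrections to~\cite{source}. The first term is printed there with index $k$, although the model in use is $\hat\Theta[k_0]$. The second is printed with $\Sigma^{-1/2}$, although the noise ellipsoid in the accompanying proof yields $\Sigma^{1/2}$. Appendix~\ref{app:counter} shows that the printed margin fails, and that repairing the exponent alone is not enough.
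\end{remark}

The states in the averaging window are assumed to be safe in \cite[Proposition~3]{source}. We again record this as an event.

\begin{theorem}\label{tho:cov}
Let $n\ge2$, and let $\mathcal G'$ be the event that $x[t]\in\mathcal X_t$ for $k_0<t\le k$ and the second filter is feasible at time $k$. Then
\begin{align*}
\mathbb P\{\mathcal G'\text{ and }x[k+1]\notin\mathcal X_{k+1}\}\le\delta.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:second}.
\end{proof}

\begin{remark}
Theorem~\ref{tho:cov} also holds for $n=1$, a case left open in~\cite[Remark~1]{source}. It suffices to show that $\mathbb E\{W/\Sigma\}\le2$. Markov's inequality then gives $|w[k]|\le\sqrt{3\Sigma/\delta}$ except with probability $2\delta/3$, and Proposition~\ref{prop:model} at level $\delta/3$ handles the model error. The claim is clear if $W=0$ or $\varepsilon\ge r$. Otherwise $N\ge12$. Given $\mathcal F_t$, the residual $\hat w[t]$ is Gaussian with variance $W$ and some mean $v$, so for $y\ge0$,
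\begin{align*}
\mathbb E\{e^{-y\hat w[t]^2}|\mathcal F_t\}
=\frac{e^{-yv^2/(1+2yW)}}{\sqrt{1+2yW}}\le\frac1{\sqrt{1+2yW}}.
\end{align*}
Using $1/\widehat W=N\int_0^\infty e^{-yN\widehat W}\mathrm dy$ and conditioning successively,
\begin{align*}
\mathbb E\{W/\Sigma\}\le\int_0^\infty\frac{NW\,\mathrm dy}{(1+2yW)^{N/2}}=\frac N{N-2}\le2.
\end{align*}
\end{remark}

\section{Conclusions}\label{sec:conc}
We derived both guarantees of~\cite{source}, with the corrections in Remarks~\ref{rem:beta} and~\ref{rem:index}, from Gaussian identities and Markov's inequality. Excitation helps the margins shrink, but it plays no part in their validity. As in~\cite{source}, the guarantees concern one step, and keeping the filter feasible over time remains a separate question.

\begin{thebibliography}{99}
\bibitem{source} F.~Farokhi, A.~S. Leong, M.~Zamani, and I.~Shames, ``Learning safety filters for unknown discrete-time linear systems,'' arXiv:2111.00631, 2021.
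\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2011.
\bibitem{environments} F.~Farokhi, A.~Leong, I.~Shames, and M.~Zamani, ``Safe learning of uncertain environments,'' arXiv:2103.01413, 2021.
\bibitem{wabersich} K.~P. Wabersich and M.~N. Zeilinger, ``A predictive safety filter for learning-based control of constrained nonlinear dynamical systems,'' arXiv:1812.05506, 2018.
\bibitem{robbins} H.~Robbins and D.~Siegmund, ``Boundary crossing probabilities for the Wiener process and sample sums,'' \emph{Annals of Mathematical Statistics}, vol.~41, 1970.
\bibitem{pena} V.~H. de~la Pe\~na, T.~L. Lai, and Q.-M. Shao, \emph{Self-Normalized Processes: Limit Theory and Statistical Applications}. Springer, 2009.
\bibitem{chowdhury} S.~R. Chowdhury and A.~Gopalan, ``No-regret algorithms for multi-task Bayesian optimization,'' arXiv:2008.08885, 2020.
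\bibitem{kirschner} J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y, ``Confidence estimation via sequential likelihood mixing,'' arXiv:2502.14689, 2025.
\bibitem{flynn} H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters, ``Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures,'' in \emph{Advances in Neural Information Processing Systems}, 2023.
\bibitem{sarkar} T.~Sarkar and A.~Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' arXiv:1812.01251, 2018.
\bibitem{tsiamis} A.~Tsiamis and G.~J. Pappas, ``Finite sample analysis of stochastic system identification,'' arXiv:1903.09122, 2019.
\bibitem{mourtada} J.~Mourtada, ``Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices,'' \emph{Annals of Statistics}, vol.~50, 2022.
\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop:model}}\label{app:model}
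Drop the index $k$ and put $Q:=\|(\Theta-\hat\Theta)V^{1/2}\|_F^2$. Expanding the quadratic $J$ about its minimizer gives
\begin{align*}
J(\Theta)-J(X)=Q-\|(X-\hat\Theta)V^{1/2}\|_F^2.
\end{align*}
On the other hand, for a fixed $X$ and $g[t]:=(X-\Theta)z[t]$, the definition of $J$ gives
\begin{align*}
J(\Theta)-J(X)\le\lambda s^2-\lambda\|X\|_F^2+\sum_{t=0}^{k-1}\xi[t],
\end{align*}
where $\xi[t]:=2g[t]^\top w[t]-\|g[t]\|^2$. Since
\begin{align*}
\mathbb E\{e^{\xi[t]/(2r)}\,|\,\mathcal F_t\}=e^{g[t]^\top(W-rI)g[t]/(2r^2)}\le1,
\end{align*}
conditioning on $\mathcal F_{k-1},\dots,\mathcal F_0$ in turn yields
\begin{align*}
\mathbb E\big\{e^{(Q-\|(X-\hat\Theta)V^{1/2}\|_F^2)/(2r)}\big\}
\le e^{(\lambda s^2-\lambda\|X\|_F^2)/(2r)}.
\end{align*}
Integrate both sides over $X\in\mathbb R^{n\times(n+m)}$, using Tonelli's theorem on the left. The two Gaussian integrals equal $\det(V)^{-n/2}$ and $\det(\lambda I)^{-n/2}$ times the same constant, so
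\begin{align*}
\mathbb E\big\{e^{Q/(2r)}\det(V/\lambda)^{-n/2}\big\}\le e^{\lambda s^2/(2r)}.
\end{align*}
By Markov's inequality, with probability at least $1-\delta$,
\begin{align*}
Q\le\lambda s^2+rn\log\det(V/\lambda)+2r\log(1/\delta)\le n\beta_k(\delta)^2.
\end{align*}
The claim follows because $Q\ge\sigma_{\min}(V)\|\Theta-\hat\Theta\|_F^2$.

\section{Proof of Proposition~\ref{prop:cov}}\label{app:cov}
Work conditionally on $\mathcal F_{k_0}$, so that $a$ and $\rho$ are constants. Let $D$ be the average over $k_0<t<k$ of
\begin{align*}
D[t]:=(w[t]w[t]^\top-W)+(w[t]v[t]^\top+v[t]w[t]^\top).
\end{align*}
Discarding the terms $v[t]v[t]^\top\succeq0$ gives $W\preceq\Omega-D-aI$. Put $y:=\|\Omega^{-1}\|_F$. Since $\Omega\succeq aI$, we have $\trace(\Omega^{-1})\ge ay^2$, and therefore
\begin{align}\label{eqn:trace}
\trace(W\Omega^{-1})\le n+\|D\|_F\,y-a^2y^2\le n+\frac{\|D\|_F^2}{4a^2}.
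\end{align}
The left side equals $\mathbb E\{w[k]^\top\Omega^{-1}w[k]\,|\,\mathcal F_k\}$. The two brackets in $D[t]$ are even and odd in $w[t]$, respectively, so their inner product has mean zero. The Gaussian moment formulas then give
\begin{align*}
\mathbb E\{\|D[t]\|_F^2\,|\,\mathcal F_t\}
={}&\trace(W)^2+\trace(W^2)\\
&+2\|v[t]\|^2\trace(W)+2v[t]^\top Wv[t]\\
\le{}&r(n+1)(rn+2\rho^2).
\end{align*}
The $D[t]$ are martingale differences and hence orthogonal, so $\mathbb E\{\|D\|_F^2\}\le r(n+1)(rn+2\rho^2)/N$. Now take expectations in~\eqref{eqn:trace}.

\section{Proof of Theorem~\ref{tho:main}}\label{app:main}
By Proposition~\ref{prop:model}, and by Markov's inequality with $\mathbb E\{\|w[k]\|^2\}\le rn$, each of the bounds
\begin{align*}
d\,\|\Theta-\hat\Theta[k]\|_F\le\rho_k(\delta/2),\qquad
\|w[k]\|\le\sqrt{2rn/\delta}
\end{align*}
fails with probability at most $\delta/2$. If both hold and $\mathcal G$ occurs, then $\|z[k]\|\le d$, and so
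\begin{align*}
\|x[k+1]-\hat\Theta[k]z[k]\|\le\rho_k(\delta/2)+\sqrt{2rn/\delta}.
\end{align*}
As $\beta_k$ is decreasing in its argument, the Cauchy--Schwarz inequality gives $H_i[k+1](x[k+1]-\hat\Theta[k]z[k])\le\mu_i$ for every $i$. Adding~\eqref{eqn:tight} shows that $x[k+1]\in\mathcal X_{k+1}$.

\section{Proof of Theorem~\ref{tho:cov}}\label{app:second}
Set $\rho:=\rho_{k_0}(\delta/3)$ and
\begin{align*}
c:=\sqrt{\frac{3n}\delta},\qquad
\eta:=cr\sqrt{\frac{n+1}N},\qquad
a:=\eta+\frac{\rho^2}{8c^2}.
\end{align*}
Then $\eta\le\varepsilon$, because $k-k_0\le2N$. Let $v[t]:=(\Theta-\hat\Theta[k_0])z[t]$ if this vector has norm at most $\rho$, and $v[t]:=0$ otherwise. We claim that the matrix $\Omega$ of Proposition~\ref{prop:cov} satisfies
\begin{align}\label{eqn:2n}
\mathbb E\{w[k]^\top\Omega^{-1}w[k]\}\le2n.
\end{align}
If $\eta\ge r$, this follows from $\Omega\succeq rI$. If $\eta<r$, it follows from Proposition~\ref{prop:cov}, since $c\ge1$ and $n\ge2$ give
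\begin{align*}
\frac{r(n+1)(rn+2\rho^2)}N
&=\frac{\eta^2}{c^2}\left(n+\frac{2\rho^2}r\right)\\
&\le n\left(\eta^2+\frac{\eta\rho^2}{c^2}\right)\le4na^2.
\end{align*}

By Proposition~\ref{prop:model}, and by Markov's inequality with~\eqref{eqn:2n}, the bounds
\begin{align*}
d\,\|\Theta-\hat\Theta[k_0]\|_F\le\rho,\qquad
w[k]^\top\Omega^{-1}w[k]\le c^2
\end{align*}
fail with probabilities at most $\delta/3$ and $2\delta/3$. Suppose that both hold and $\mathcal G'$ occurs. Then no $v[t]$ with $k_0<t\le k$ is truncated, so $\hat w[t]=v[t]+w[t]$ and $\Omega\preceq\Sigma+\rho^2I/(8c^2)$. For $b:=H_i[k+1]^\top$, the Cauchy--Schwarz inequality gives
\begin{align*}
b^\top\hat w[k]&\le\rho\|b\|+c\|\Omega^{1/2}b\|\\
&\le(1+8^{-1/2})\rho\|b\|+c\|\Sigma^{1/2}b\|\le\mu_i,
\end{align*}
where the last step uses $1+8^{-1/2}<\sqrt2\le\sqrt n$. Adding~\eqref{eqn:tight} shows that $x[k+1]\in\mathcal X_{k+1}$.

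\section{Counterexamples to the Printed Margins}\label{app:counter}
These examples support Remarks~\ref{rem:beta} and~\ref{rem:index} and are not used in the proofs. In both, $\delta$ is fixed, $\lambda=1$, $x[0]=0$, the rows of $H[t]$ have unit norm, and $\tau>0$ is small.

\subsubsection*{First filter}
Take $n=m=k=1$, $A=B=0$, $W=r=s=\tau^8$, and $u[0]=1$. Let $\mathcal U=[-\tau^{-2},\tau^{-2}]$, $\mathcal X_0=\mathcal X_1=[-1,1]$, $\mathcal X_2=[\tau^3,1]$, and $d=1+\tau^{-2}$. Then $V[1]=\mathrm{diag}(1,2)$ and $\hat\Theta[1]=[0\;\;w[0]/2]$. With the printed radius, the margin is $\mathcal O(\tau^4)$. The attainable predictions fill the interval $[-\tau^2|\zeta|/2,\tau^2|\zeta|/2]$, where $\zeta=w[0]/\tau^4$ is standard normal. Hence, with probability tending to one as $\tau\to0$, we have $x[1]\in\mathcal X_1$, the filter is feasible, and yet $x[2]=w[1]<\tau^3$ is unsafe.

\subsubsection*{Second filter}
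Take $n=m=2$, $A=0$, $B=\tau I$, $W=0$, $s=2\tau$, and $k_0=0$, so that $\hat\Theta[k_0]=0$. Let $\mathcal U=[-1,1]^2$, $\mathcal X_t=[-\tau/2,\tau/2]^2$, and $d=2$. The inputs cycle through $\tau e_1,0,\tau e_2,0$, except at one time $k$ divisible by four, where the nominal input is $e_1$. All states up to time $k$ are safe, and $\widehat W\preceq\tau^4I$. Any four consecutive matrices $z[t]z[t]^\top$ have a sum between $\tau^4I$ and $I$, so the system is persistently excited.

As $k\to\infty$, the first term of the margin, taken with index $k$, tends to zero for either radius. Also $\varepsilon\to\sqrt{6/\delta}\,L_4$, where the formula of~\cite{source} reads
\begin{align*}
L_4=s^4d^4n^4+16rd^4n^{11/2}(r^3n^{3/2}+\sqrt\pi s^3).
\end{align*}
With $\Sigma^{-1/2}$, the second term is below $\tau/4$ if $r$ is chosen large. With $\Sigma^{1/2}$, it is $\mathcal O(\tau^2)$ for large $k$ if $r=\tau$. In either case the margin is eventually below $\tau/2$. The filter then accepts $e_1$, and $x[k+1]=\tau e_1$ is unsafe with certainty.

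\end{document}
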